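# A Short Proof of Recursive Decomposition for Causal Structure Learning in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer causal discovery splits the variables along a conditional independence, learns the two parts separately, and merges the results. Li et al. (2026) showed that this strategy, as realized in their DiCoLa framework, is sound and complete in the presence of latent variables. Their proof passes through eight lemmas, augmented graphs and marginal ancestral graphs, and it uses different arguments for pairs inside and outside the separator. In this paper, we give a shorter proof under the same assumptions. We prove one elementary criterion for m-separation and apply it to a single walk, made of at most two inducing paths. This yields all three of their decomposition theorems at once, and the same criterion justifies splitting by Markov blankets. The only result used without proof is the correctness of the standard orientation rules, which the algorithm calls in its last step.

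## 1. Introduction

Constraint-based causal discovery decides whether two variables are adjacent by searching for a set that makes them conditionally independent. The FCI algorithm (Spirtes et al., 1995; Zhang, 2008) does this correctly even when there are latent common causes, but its search can take exponential time.

Decomposition shrinks the search. Given an independence $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$, one learns skeletons over $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$ and merges them. Xie & Geng (2008) justified the recursive use of this step for directed acyclic graphs (DAGs). Li et al. (2026) extended it to maximal ancestral graphs (MAGs). Their Theorems 1 and 2 localize the search for separating sets, and their Theorem 3 gives the merging rule. Their Theorem 4 concludes that the resulting algorithm, DiCoLa, is sound and complete.

The two localization theorems are proved separately, by comparing how paths are blocked under several conditioning sets. A further chain of results shows that the algorithm's splits are valid. This suggests a question:

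> *Does the correctness of recursive decomposition follow from one direct argument that starts at the definition of m-separation?*

We show that it does. The idea is to use the independence of $\mathbf A$ and $\mathbf B$ as whole sets. Among the ancestors of $\mathbf A\cup\mathbf B\cup\mathbf C$, the condition on colliders can then be dropped, and every walk we need lies among these ancestors. The paper makes two contributions.

- We prove Theorems 1–3 of Li et al. together, by one short argument (Theorem 1).
- We deduce their Theorem 4 at full strength (Theorem 2). We need no augmented graphs, no marginalization theorem for MAGs, and no graphical description of Markov blankets.

## 2. Related Work

We review the closest arguments and identify the ideas that we borrow.

**In the absence of latent variables.** Xie et al. (2006) decomposed DAG learning along d-separation trees, and Xie & Geng (2008) gave the recursive version. Javidian & Valtorta (2018a) simplified the proof of the tree theorem. Their argument places a vertex and all its parents in one node of the tree, which is impossible when a parent is unobserved.

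**In the presence of latent variables.** Javidian & Valtorta (2018b) treated multivariate regression chain graphs, and Shah et al. (2024) used inducing paths to merge graphs learned on overlapping subsets. For the theorems considered here, the only earlier proof we know is that of Li et al. (2026), which builds on Xie & Geng (2008). From the proof of their Theorem 2 we take the device of joining two paths at an endpoint that is not an ancestor of the other endpoint.

**Separation criteria.** Both of our lemmas are classical in content, and we prove both in full. Lemma 1 is a walk form of the moralization and augmentation criteria (Lauritzen et al., 1990; Richardson & Spirtes, 2002; Richardson, 2003), and its rerouting step is standard in that literature. For the use of walks in place of paths, see Koster (2002), Eichler (2011) and Zhao (2024). Lemma 2 is the inducing-path criterion (Verma & Pearl, 1990; Richardson & Spirtes, 2002).

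**Gap to our work.** What is new is the deduction. Li et al. assume that a candidate separating set fails, truncate the offending paths, and check that the pieces stay open under another conditioning set. We keep the paths whole and show that one of them is already an inducing path for the merged problem. Appendix B.1 compares the two proofs.

## 3. Preliminaries

### 3.1. Terminology

**Mixed graph.** Our graphs are finite, with directed ($\to$) and bidirected ($\leftrightarrow$) edges. We write $\mathrm{An}^+(\mathbf S)$ for the set of vertices that have a directed path, possibly of length zero, to a vertex of $\mathbf S$.

**Walks.** A *walk* may repeat vertices and edges, while a *path* repeats no vertex. An interior occurrence of a vertex on a walk is a *collider* if both neighboring edges have an arrowhead at it, and a *non-collider* otherwise. The two ends are neither. A walk is **$\mathbf S$-free** if none of its non-colliders belongs to $\mathbf S$. This property passes to subwalks, to the reversed walk, and to subsets of $\mathbf S$. A walk *lies in* a set if all its vertices do.

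**M-separation.** Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint. A path from $\mathbf A$ to $\mathbf B$ is *m-connecting given $\mathbf C$* if it is $\mathbf C$-free and all its colliders belong to $\mathrm{An}^+(\mathbf C)$. If there is no such path, $\mathbf C$ *separates* $\mathbf A$ and $\mathbf B$, and we write $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$.

**Ancestral graph.** A *MAG* has no directed cycle, has no bidirected edge between a vertex and one of its ancestors, and has a separating set for every non-adjacent pair. Its *partial ancestral graph* (PAG) records its adjacencies and the edge marks shared by all MAGs with the same separations.

**Local skeleton.** For a vertex set $\mathbf K$, the undirected graph $\mathcal L_{\mathbf K}$ on $\mathbf K$ has the edge $\langle X,Y\rangle$ exactly when no subset of $\mathbf K\setminus\{X,Y\}$ separates $X$ and $Y$. Separation always refers to the whole graph, so paths may leave $\mathbf K$.

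**Markov blanket.** For $X\in\mathbf K$, the blanket $\mathrm{MB}_{\mathbf K}(X)$ is the minimal set $\mathbf Z\subseteq\mathbf K\setminus\{X\}$ that separates $X$ from $\mathbf K\setminus(\mathbf Z\cup\{X\})$.

### 3.2. Problem Setup

The assumptions are those of Li et al. (2026). The distribution is Markov and faithful to a DAG, only a subset $\mathbf O$ of the variables is observed, and there is no selection bias. Conditional independence among observed variables then coincides with m-separation in a MAG $\mathcal M$ over $\mathbf O$. By the definition of a MAG, $\mathcal L_{\mathbf O}$ is the skeleton of $\mathcal M$.

The last step of DiCoLa calls a standard subroutine. Like Li et al., we cite its correctness.

**Orientation rules (Zhang, 2008).** *Start from the skeleton of $\mathcal M$, with all edge marks undetermined, and one separating set for each non-adjacent pair. Orienting the v-structures (rule R0), and then applying rules R1–R10 until none applies, produces the PAG of $\mathcal M$.*

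**Goal.** We must show that recursive decomposition supplies this subroutine with the correct skeleton and with valid separating sets.

## 4. Foundations of Recursive Decomposition

Given disjoint sets $\mathbf A,\mathbf B,\mathbf C$, call $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$ the two *sides*. The following theorem describes how the sides determine the whole. All proofs are in Appendix A.

**Theorem 1.** *Let $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf O$ be disjoint, with union $\mathbf K$, and suppose that $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$. Distinct vertices $X,Y\in\mathbf K$ are adjacent in $\mathcal L_{\mathbf K}$ if and only if some side contains both, and they are adjacent in $\mathcal L_{\mathbf S}$ for every side $\mathbf S$ that contains both.*

The set $\mathbf K$ may be a proper subset of $\mathbf O$, as recursion requires. A pair lies in both sides exactly when it lies in $\mathbf C$. Theorem 1 therefore contains Theorems 1, 2 and 3 of Li et al., in that order:

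1. If $X\in\mathbf A$ and $Y\in\mathbf A\cup\mathbf C$, the pair can be separated within $\mathbf K$ exactly when it can be separated within $\mathbf A\cup\mathbf C$.
2. If $X,Y\in\mathbf C$, the pair can be separated within $\mathbf K$ exactly when it can be separated within at least one side.
3. **(Merging rule.)** $\mathcal L_{\mathbf K}$ is the union of $\mathcal L_{\mathbf A\cup\mathbf C}$ and $\mathcal L_{\mathbf B\cup\mathbf C}$, less the edges inside $\mathbf C$ that occur in only one of them.

The reason is as follows. An edge of a local skeleton is certified by a path among the ancestors of its endpoints. The certificates from the sides join into one $\mathbf C$-free walk, and independence forbids this walk to visit both $\mathbf A$ and $\mathbf B$. If it misses $\mathbf B$, the certificate for $\mathbf A\cup\mathbf C$ is also a certificate for $\mathbf K$.

**Remark 1.** The proof uses only one property of MAGs, the absence of directed cycles. It applies unchanged to every acyclic directed mixed graph.

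## 5. Implementation of Recursive Decomposition

We first describe how DiCoLa finds its splits, and then state its guarantee.

### 5.1. Identifying Valid Decompositions

Let $\overline{\mathcal G}_{\mathbf K}$ be the undirected graph on $\mathbf K\subseteq\mathbf O$ that joins each $X$ to all members of $\mathrm{MB}_{\mathbf K}(X)$. A *cut* is a partition $(\mathbf A,\mathbf B,\mathbf C)$ of $\mathbf K$ in which $\mathbf A$ and $\mathbf B$ are nonempty and no edge joins them. The set $\mathbf C$ may be empty.

**Proposition 1.** *Every cut $(\mathbf A,\mathbf B,\mathbf C)$ of $\overline{\mathcal G}_{\mathbf K}$ satisfies $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$.*

Theorem 1 thus applies to every cut, whatever rule is used to choose among them.

### 5.2. The DiCoLa Framework

The algorithm of Li et al. runs the following procedure, starting from $\mathbf K=\mathbf O$. We make the recording of separating sets explicit.

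1. Learn the Markov blankets within $\mathbf K$ and form $\overline{\mathcal G}_{\mathbf K}$.
2. If no cut is found, return the skeleton and separating sets given by a base learner on $\mathbf K$.
3. Otherwise choose a cut $(\mathbf A,\mathbf B,\mathbf C)$, run the procedure on both sides, and apply the merging rule. Keep the separating sets found on the sides, and record $\mathbf C$ for each pair in $\mathbf A\times\mathbf B$.

The orientation rules are then applied to the result for $\mathbf O$.

**Theorem 2 (Soundness and Completeness; Li et al., 2026, Theorem 4).** *With a conditional independence oracle and a sound and complete base learner, such as FCI, DiCoLa outputs the PAG of $\mathcal M$.*

## 6. Conclusions and Discussions

Splitting and merging both rest on one fact: if $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$, then no $\mathbf C$-free walk among the ancestors of the three sets meets both $\mathbf A$ and $\mathbf B$. Merging also needs two paths to meet in a collider, which acyclicity guarantees. Appendix B.2 shows that this step, and the merging rule with it, can fail under selection bias. An extension to that setting, which Li et al. propose as future work, will therefore require a change to the algorithm.

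## Appendix A. Proofs

### A.1. Preliminary Lemmas

**Lemma 1.** *Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint, and let $\mathbf U=\mathrm{An}^+(\mathbf A\cup\mathbf B\cup\mathbf C)$. The following are equivalent:*

*(i) $\mathbf C$ does not separate $\mathbf A$ and $\mathbf B$;*

*(ii) some $\mathbf C$-free path from $\mathbf A$ to $\mathbf B$ lies in $\mathbf U$;*

*(iii) some $\mathbf C$-free walk in $\mathbf U$ meets both $\mathbf A$ and $\mathbf B$.*

*Proof.* (i) ⇒ (ii). Take an m-connecting path. Its ends and colliders belong to $\mathbf U$. From any non-collider, directed edges lead along the path to a collider or an end, so the non-colliders belong to $\mathbf U$ as well.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Passing to a subwalk gives a $\mathbf C$-free walk in $\mathbf U$ from $\mathbf A$ to $\mathbf B$. Among all such walks, choose $\langle V_0,\dots,V_n\rangle$ with the fewest colliders and, subject to that, the fewest edges.

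Suppose that a collider $V_i$ is outside $\mathrm{An}^+(\mathbf C)$. Then it has a directed path to $\mathbf A$ or to $\mathbf B$, say to $\mathbf B$. This path lies in $\mathbf U$ and avoids $\mathbf C$. Substituting it for $\langle V_i,\dots,V_n\rangle$ gives a $\mathbf C$-free walk with fewer colliders, a contradiction.

Suppose that $V_i=V_j$ with $i<j$. Delete the edges between these occurrences and merge them. If the merged occurrence is a non-collider, then so was $V_i$ or $V_j$, so the new walk is $\mathbf C$-free. If it is a collider, then so was one of $V_i,\dots,V_j$, namely the last at which the preceding edge has an arrowhead. The new walk is thus shorter and has no more colliders, again a contradiction.

Hence the chosen walk is an m-connecting path. ∎

For distinct $X,Y\in\mathbf S$, call a path between $X$ and $Y$ *$\mathbf S$-inducing* if it is $\mathbf S$-free and lies in $\mathrm{An}^+(\{X,Y\})$.

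**Lemma 2.** *$X$ and $Y$ are adjacent in $\mathcal L_{\mathbf S}$ if and only if an $\mathbf S$-inducing path joins them.*

*Proof.* Such a path is $\mathbf Z$-free for every $\mathbf Z\subseteq\mathbf S\setminus\{X,Y\}$, so by Lemma 1 no such $\mathbf Z$ separates the pair.

Conversely, suppose that the pair is adjacent. Put $\mathbf H=\mathrm{An}^+(\{X,Y\})$ and $\mathbf Z=(\mathbf S\cap\mathbf H)\setminus\{X,Y\}$. Lemma 1 gives a $\mathbf Z$-free path from $X$ to $Y$ in $\mathrm{An}^+(\{X,Y\}\cup\mathbf Z)=\mathbf H$. Any interior vertex that belongs to $\mathbf S$ belongs to $\mathbf Z$, so the path is $\mathbf S$-free. ∎

### A.2. Proof of Theorem 1

The condition is necessary. A pair contained in neither side is separated by $\mathbf C$, and a separating set within a side is also within $\mathbf K$.

For sufficiency, put $\mathbf H=\mathrm{An}^+(\{X,Y\})\subseteq\mathrm{An}^+(\mathbf K)$. By acyclicity, we may name the two vertices so that $Y$ is not an ancestor of $X$, and then $Y$ has no child in $\mathbf H$.

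For each side $\mathbf S$ containing the pair, Lemma 2 gives an $\mathbf S$-inducing path $\pi_{\mathbf S}$. Let $\omega$ be the walk that follows one of these paths from $X$ to $Y$ and returns along the other, if there are two. If it returns, $Y$ is a collider on it, because $Y$ has no child in $\mathbf H$. Both sides contain $\mathbf C$, so $\omega$ is a $\mathbf C$-free walk in $\mathrm{An}^+(\mathbf K)$.

By Lemma 1, $\omega$ misses $\mathbf A$ or $\mathbf B$, say $\mathbf B$. Then $X,Y\in\mathbf A\cup\mathbf C$, so $\pi_{\mathbf A\cup\mathbf C}$ is defined and is part of $\omega$. This path is $(\mathbf A\cup\mathbf C)$-inducing and misses $\mathbf B$, so it is $\mathbf K$-inducing. By Lemma 2, $X$ and $Y$ are adjacent in $\mathcal L_{\mathbf K}$. ∎

### A.3. Proof of Proposition 1

Suppose that $\mathbf C$ does not separate $\mathbf A$ and $\mathbf B$. By Lemma 1, there is a $\mathbf C$-free path in $\mathrm{An}^+(\mathbf K)$ from $\mathbf A$ to $\mathbf B$. Take a shortest one, with ends $X\in\mathbf A$ and $Y\in\mathbf B$. Its interior misses $\mathbf A\cup\mathbf B$, so it is $\mathbf K$-free.

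Put $\mathbf Z=\mathrm{MB}_{\mathbf K}(X)$ and $\mathbf R=\mathbf K\setminus(\mathbf Z\cup\{X\})$. The path is $\mathbf Z$-free, and $Y\in\mathbf R$ by the definition of a cut. Since $\{X\}\cup\mathbf R\cup\mathbf Z=\mathbf K$, Lemma 1 shows that $\mathbf Z$ does not separate $X$ from $\mathbf R$. This contradicts the definition of the blanket. ∎

### A.4. Proof of Theorem 2

***Skeleton.*** We show by induction on $|\mathbf K|$ that the procedure terminates and returns $\mathcal L_{\mathbf K}$, with a separating set for each non-adjacent pair.

If no cut is found, this is the guarantee of the base learner, with all variables outside $\mathbf K$ regarded as latent. Otherwise both sides are smaller than $\mathbf K$, so both recursive calls are correct. By Proposition 1 and Theorem 1, merging produces $\mathcal L_{\mathbf K}$. A non-adjacent pair either has one vertex in $\mathbf A$ and one in $\mathbf B$, and is separated by $\mathbf C$, or is non-adjacent on a side and inherits a separating set from it.

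***Orientation.*** For $\mathbf K=\mathbf O$, we obtain the skeleton of $\mathcal M$ and a separating set for each non-adjacent pair. The orientation rules of Section 3.2 then return the PAG of $\mathcal M$. ∎

## Appendix B. Limitations and Discussion

### B.1. Relation to the Original Proof

The numbers in the middle column refer to Li et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Tools for separation | Lemmas 1–5, with the augmentation criterion cited | Two lemmas, proved from the definition |
| Localization and merging | Separate arguments by contradiction for Theorems 1 and 2, combined in Theorem 3 | One direct argument |
| Validity of splits | Lemmas 6–8 and Propositions 1–3, with MAG marginalization and the graphical form of blankets cited | One shortest-path argument |
| Orientation | Zhang (2008) | Zhang (2008) |

Li et al. also prove that $\overline{\mathcal G}_{\mathbf K}$ is a minimal undirected independence graph. That result concerns how many cuts are available. It is not needed for soundness or completeness, and we do not reprove it.

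### B.2. Limitations under Selection Bias

The exclusion of selection bias cannot simply be dropped. Take four independent variables $X,P,Y,Q$ in cyclic order, give each consecutive pair a common child, and condition on these four children. The resulting separations are those of the undirected cycle $X-P-Y-Q-X$.

Here $P\perp\!\!\!\perp Q\mid\{X,Y\}$, and the only set separating $X$ from $Y$ is $\{P,Q\}$. Neither side contains this set, so the merging rule keeps the false edge $\langle X,Y\rangle$. In terms of Appendix A.2, the paths $X-P-Y$ and $X-Q-Y$ do not form a collider at either endpoint.
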